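\documentclass[a4paper]{article}
\usepackage[left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumerate,tikz}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\cost}{cost}
\newcommand{\cfix}{c_{\mathrm{fix}}}
\newcommand{\dfix}{d_{\mathrm{fix}}}
\newcommand{\fmin}{f^{\min}}
\newcommand{\fmax}{f^{\max}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\LPAL}{\textup{(LPAL)}}

\title{Line Planning on All Lines: Short Proofs by Counting Line Ends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heinrich, Schiewe and Seebach studied cost-minimal line planning when every simple path may serve as a line. They proved that the problem is strongly NP-hard on paths and on stars if lines have a frequency-independent cost, and that even without this cost it has no polynomial-time $n^{1-\epsilon}$-approximation unless $P=NP$. We give shorter proofs of these results. One reduction covers both paths and stars. One further construction gives the $n^{1-\epsilon}$ bound together with their constant-factor inapproximability result for unbounded frequencies. For trees without frequency-independent costs, we derive their algorithmic theorems from a formula for the number of line ends. Combined with matching theory, the formula also solves this case in polynomial time for arbitrary frequency bounds.
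\end{abstract}

\section{Introduction}\label{sec:intro}

A public transport operator has to choose routes, called \emph{lines}, and their frequencies, so that each connection of the network is served as often as required. Heinrich, Schiewe and Seebach~\cite{HSS22} analyzed this task without the customary pool of candidate lines. Their main result is its hardness: it is NP-hard already on paths and stars, and it is hard to approximate on general graphs. They complemented this with algorithms for stars and trees. We reprove all these theorems at full strength, each time by looking at the places where lines end.

\medskip\noindent
\textbf{Literature review.}
In~\cite{HSS22}, paths and stars have separate hardness proofs. The proof for paths starts from 3-Partition, as does the earlier proof of Baatar et al.~\cite{BHEW05} for the equivalent problem of writing an integer vector as a sum of few weighted intervals; see also~\cite{BCHKNS15}. The proof for stars passes through an intermediate partition problem. It adapts an encoding of Latin squares by distinct integers due to Hulett, Will and Woeginger~\cite{HWW08}. In~\cite{MIT24}, that encoding is applied directly to tripartite graphs.

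The two inapproximability proofs of~\cite{HSS22} amplify a reduction from Hamiltonian path by Gattermann, Harbering and Sch\"obel~\cite{GHS17}. One puts copies of an instance in series. The other substitutes instances for edges, a technique also known from the longest path problem~\cite{KMR97}. On the algorithmic side, \cite{HSS22} gives separate algorithms for stars, for trees with prescribed frequencies and for trees with bounded frequencies. The sequel~\cite{HSS23} treats networks of bounded treewidth, degree and frequency.

\medskip\noindent
\textbf{Our contribution.}
Table~\ref{tab:results} lists the results. We keep several ingredients of~\cite{HSS22}, but use none of its statements.
\begin{itemize}
\item For NP-hardness, our integers are essentially those of \cite[Lemma~7]{HSS22}, and the auxiliary graph of line ends also comes from that paper. A parity argument replaces the case analysis for these integers. Only components with at most three vertices need to be examined, which removes the intermediate problem and the algorithm that turns partitions into lines. The same argument then applies to paths, so no second reduction is needed.
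\item For inapproximability, we combine the two amplifications of~\cite{HSS22}. In a long series, some copy contains no line end. This gives both theorems at once and avoids the analysis of lines that end inside a substituted instance.
\item For trees, \cite[Theorem~13]{HSS22} already minimizes line ends vertex by vertex. We write the minimum in closed form, so that one construction of lines serves all three algorithmic theorems.
\end{itemize}
The only outside results in these proofs are the NP-completeness of partitioning a tripartite graph into triangles and of the directed Hamiltonian path problem. The additional Corollary~\ref{cor:poly} answers a question of~\cite{HSS22}; it alone uses matching theory. We do not revisit \cite[Corollary~2]{HSS22}, an observation about earlier reductions on planar graphs.

\medskip\noindent
\textbf{Outline.}
Section~\ref{sec:prelim} fixes the notation. Sections~\ref{sec:np} and~\ref{sec:approx} contain the hardness proofs, and Section~\ref{sec:trees} the algorithms. These three sections are independent of each other.

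\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
instances & result & in \cite{HSS22} & here\\
\midrule
paths, stars; $\dfix>0$ & strongly NP-hard & Thms.~4, 5 & Thm.~\ref{thm:np}\\
\addlinespace
$\dfix=0$ & no factor $n^{1-\epsilon}$ unless $P=NP$ & Thm.~8 & Thm.~\ref{thm:approx}(a)\\
$\dfix=0$, $\fmax\equiv\infty$ & no constant factor unless $P=NP$ & Thm.~9 & Thm.~\ref{thm:approx}(b)\\
\addlinespace
stars; $\dfix=0$ & time $\cO(n^2)$ & Thm.~10: $\cO(n^3)$ & Thm.~\ref{thm:trees}(a)\\
trees; $\dfix=0$, $\fmin=\fmax$ & time $\cO(n^2)$ & Thm.~13: $\cO(n^3)$ & Thm.~\ref{thm:trees}(a)\\
trees; $\dfix=0$, $\fmax\le b$ & optimal cost in time $\cO(nb^3)$ & Thm.~11 & Thm.~\ref{thm:trees}(b)\\
trees; $\dfix=0$, rational costs & polynomial time & open & Cor.~\ref{cor:poly}\\
\bottomrule
\end{tabular}
\caption{Results proved in this paper. The notation is defined in Section~\ref{sec:prelim}.}\label{tab:results}
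\end{table}

\section{Preliminaries}\label{sec:prelim}

\noindent
\textbf{Graph theory.}
A network is a finite simple graph $G=(V,E)$ with $n$ vertices. Paths never repeat a vertex, and a \emph{star} is a graph $K_{1,k}$. Explicit running times count arithmetic operations at unit cost.

\medskip\noindent
\textbf{Line planning.}
An instance consists of a network $G$, nonnegative costs $\dfix$, $\cfix$ and $(c_e)_{e\in E}$, and integer bounds $0\le\fmin_e\le\fmax_e$ for $e\in E$, where $\fmax_e=\infty$ is allowed. A \emph{line concept} $(\cL,f)$ is a set $\cL$ of paths in $G$, called \emph{lines}, each with a positive integer \emph{frequency} $f_\ell$. Lines without edges are useless, so we exclude them. The \emph{load} $F_e$ is the total frequency of the lines containing the edge $e$. The concept is \emph{feasible} if $\fmin\le F\le\fmax$. A line $\ell$ costs $\dfix+f_\ell\,(\cfix+\sum_{e\in E(\ell)}c_e)$, so altogether
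\begin{equation}\label{eq:cost}
\cost(\cL,f)=\dfix\,|\cL|+\cfix\sum_{\ell\in\cL}f_\ell+\sum_{e\in E}c_eF_e .
\end{equation}

\begin{definition}[\cite{HSS22}]
The problem \LPAL{}, \emph{line planning on all lines}, asks for a feasible line concept that minimizes~\eqref{eq:cost}.
\end{definition}

\section{NP-hard cases}\label{sec:np}

\begin{theorem}\label{thm:np}
With $\dfix=1$ and $\cfix=0$, \LPAL{} is strongly NP-hard on paths and on stars. For each of the two classes, this holds under the restriction $\fmin=\fmax$ and also under the restriction $\fmax\equiv\infty$.
\end{theorem}

Scaling the costs gives the same for every fixed $\dfix>0$.

We reduce from the following problem: given a tripartite graph $H$ with its parts $V_0,V_1,V_2$, can $E(H)$ be partitioned into triangles? Colbourn~\cite{Col84}, building on Holyer~\cite{Hol81}, showed that it is NP-complete. Latin square completion, the starting point for stars in~\cite{HSS22}, is a special case.

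Give the $h$ vertices of $H$ distinct odd labels $\lambda(v)\in\{1,3,\dots,2h-1\}$. With $q:=6h$, put
\[
a_v:=\lambda(v)\,q^i\quad(v\in V_i),\qquad x_{uv}:=|a_u-a_v|\quad(uv\in E(H)).
\]
Call an edge \emph{long} if it joins $V_0$ and $V_2$, and \emph{short} otherwise. The numbers $a_v$ increase from each part to the next. Hence every triangle has two short edges $e,e'$ and a long edge $g$ with
\begin{equation}\label{eq:triangle}
x_e+x_{e'}=x_g .
\end{equation}
Conversely, all relations this small come from triangles.

\begin{lemma}\label{lem:signed}
Let $e_1,\dots,e_k$ be distinct edges of $H$ with $1\le k\le3$. If $\pm x_{e_1}\pm\dots\pm x_{e_k}=0$ for some choice of signs, then these edges form a triangle.
\end{lemma}
\begin{proof}
The sum expands to $s_0+s_1q+s_2q^2$, where $s_i$ is a signed sum of labels, one for each of the edges that has an endpoint in $V_i$. Since $|s_i|<q$, every $s_i$ is zero. One or three odd labels cannot cancel, and two cancel only if they belong to the same vertex. So every vertex of $H$ lies on none or exactly two of the edges. As $1\le k\le3$, they form a triangle.
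\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
We may assume that $H$ has $3p>0$ edges. By~\eqref{eq:triangle}, we may also assume that the $x_e$ have the same sum over the short edges as over the long edges. We build a star and a path. Each has a \emph{terminal} $w_e$ for every $e\in E(H)$ and a vector $\varphi$ of target loads.
\begin{itemize}
\item The leaves of the star are the terminals. The edge at $w_e$ has target load $x_e$.
\item The vertices of the path are the terminals, with those of short edges placed first. Going from left to right and starting from zero, the target load rises by $x_e$ at $w_e$ if $e$ is short, and drops by $x_e$ if $e$ is long. It returns to zero at the last vertex, so it is never negative.
\end{itemize}
For both networks we claim: \emph{$H$ has a triangle partition if and only if some line concept with at most $2p$ lines has loads $\varphi$.}

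Given a partition, take two lines for each triangle $e,e',g$ with long edge $g$: one from $w_e$ to $w_g$ with frequency $x_e$, and one from $w_{e'}$ to $w_g$ with frequency $x_{e'}$ (Figure~\ref{fig:triangle}). By~\eqref{eq:triangle}, these $2p$ lines produce the required loads on the star, and the required rises and drops on the path.

Conversely, suppose that at most $2p$ lines produce the loads $\varphi$. Then
\begin{equation}\label{eq:ends}
x_e\text{ is a signed sum of the frequencies of the lines ending at }w_e .
\end{equation}
On the star this is immediate. On the path it holds because a line passing through $w_e$ adds equally to the loads on both sides.

Form a multigraph on the $3p$ terminals in which each line is an edge joining its ends. A line ending at the center of the star becomes a loop at its other end. A component has at least as many edges as vertices unless it is a tree, in which case it has one edge fewer. So at least $p$ components are trees. For a tree component with one, two or three vertices, \eqref{eq:ends} gives, respectively,
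\[
x_e=0,\qquad x_e=x_{e'},\qquad x_g=\pm x_e\pm x_{e'} ,
\]
where $w_g$ is the middle vertex in the last case. By Lemma~\ref{lem:signed}, the first two cases are impossible and the third is a triangle of $H$. We thus have at least $p$ disjoint trees with at least three vertices each, among $3p$ vertices. They must have exactly three vertices each and cover all terminals, so they give a triangle partition. This proves the claim.

Finally, set $\dfix=1$, $\cfix=0$, $c\equiv2p+1$ and $\fmin=\varphi$, and let $\fmax$ be either $\varphi$ or $\infty$. A feasible concept has $F\ge\varphi$ and costs $|\cL|+(2p+1)\sum_eF_e$. This is at most $2p+(2p+1)\sum_e\varphi_e$ if and only if $F=\varphi$ and $|\cL|\le2p$. All numbers are bounded by a polynomial in $h$, so the hardness is strong.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[k/.style={draw,rounded corners,inner sep=3pt}]
\node[fill,circle,inner sep=1.5pt] (c) at (0,0) {};
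\node[k] (a) at (-1.7,0.8) {$w_e$};
\node[k] (b) at (-1.7,-0.8) {$w_{e'}$};
\node[k] (g) at (1.9,0) {$w_g$};
\draw (a)--(c) (b)--(c) (c)--(g);
\draw[|-|,thick,blue] (-1.2,0.8)--(0.05,0.22)--node[above]{$x_e$}(1.45,0.22);
\draw[|-|,thick,red] (-1.2,-0.8)--(0.05,-0.22)--node[below]{$x_{e'}$}(1.45,-0.22);
\node[k] (a2) at (4.2,-0.5) {$w_e$};
\node[k] (b2) at (6.2,-0.5) {$w_{e'}$};
\node[k] (g2) at (9,-0.5) {$w_g$};
\draw[dashed] (a2)--(b2) (b2)--(g2);
\draw[|-|,thick,blue] (4.2,0.6)--(9,0.6) node[right]{$x_e$};
\draw[|-|,thick,red] (6.2,0.15)--(9,0.15) node[right]{$x_{e'}$};
\end{tikzpicture}
\caption{The two lines of a triangle, on the star and on the path.}\label{fig:triangle}
\end{figure}

\section{Hardness of approximation}\label{sec:approx}

\begin{theorem}\label{thm:approx}
Suppose that $P\ne NP$, and consider instances with $\dfix=0$, $\cfix=1$, $c\equiv0$ and all $\fmin_e\in\{0,1\}$. No polynomial-time algorithm approximates \LPAL{}
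\begin{enumerate}[(a)]
\item within $n^{1-\epsilon}$, for any fixed $\epsilon\in(0,1]$, on those with $\fmax\equiv1$;
\item within any constant $\alpha\ge1$ on those with $\fmax\equiv\infty$.
\end{enumerate}
\end{theorem}

Here the cost is the total frequency. Edges with $\fmin_e=1$ are \emph{required}, and the others are \emph{optional}. A \emph{gadget} is a graph with two distinguished vertices, its \emph{poles}. Its other vertices are \emph{inner}, and a \emph{crossing} is a path in it from pole to pole. For a gadget attached to the rest of a network only at its poles, we have:
\begin{itemize}
\item[$(*)$] If a path has no end at an inner vertex, then its edges in the gadget, if any, form a crossing.
\end{itemize}
Indeed, each maximal run of gadget edges along the path starts and stops at a pole, and no pole is visited twice.

It is NP-complete to decide whether a loopless digraph $D$ has a Hamiltonian path between given distinct vertices $s$ and $t$~\cite{GJ79}. Let $D$ have $\nu$ vertices, and delete all arcs entering $s$. The gadget $B$ has a required edge $v^-v^+$ for every vertex $v$, an optional edge $u^+v^-$ for every arc $(u,v)$, and poles $s^-,t^+$. The required edges form a perfect matching, so a crossing that contains them all alternates between required and optional edges. Such crossings therefore correspond exactly to the Hamiltonian $s$-$t$-paths of $D$.

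Let $B_0$ be a single required edge. For $d\ge1$, obtain $B_d$ from $B$ by replacing each required edge with a copy of $B_{d-1}$ whose poles are the ends of that edge. Then $B_1=B$, and $B_d$ has $2\nu^d$ vertices.

\begin{lemma}\label{lem:crossings}
If $D$ has a Hamiltonian $s$-$t$-path, then one crossing of $B_d$ covers all its required edges. Otherwise, no family of at most $d$ crossings covers them.
\end{lemma}
\begin{proof}
We use induction on $d$; both statements are trivial for $d=0$. For the first, substitute the covering crossing of $B_{d-1}$ into that of $B$. For the second, pick one crossing from the family, which we may assume to be nonempty. By $(*)$ it comes from a crossing of $B$. The latter misses a required edge, so the chosen crossing uses no edge of the corresponding copy of $B_{d-1}$. By $(*)$ the other members of the family induce at most $d-1$ crossings of that copy. By induction they miss one of its required edges.
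\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
In case (a) let $d=1$ and $r=(6\nu)^{\lceil1/\epsilon\rceil}$. In case (b) let $d=r=\lceil\alpha\rceil$. Form $G$ from $2r+1$ copies of $B_d$ in series, identifying the second pole of each with the first pole of the next. Then $n\le6r\nu^d$, which is polynomial in $\nu$.

If $D$ has a Hamiltonian $s$-$t$-path, then one line of frequency one is feasible, so the optimum is $1$. Otherwise the optimum exceeds $r$. To see this, take a feasible concept of cost at most $r$. Its lines have at most $2r$ ends, so some copy has no line end at an inner vertex. By $(*)$, the required edges of this copy are covered by crossings. In case (b) there are at most $r=d$ of them. In case (a) there is at most one, since all crossings of $B$ use the edge $s^-s^+$ and $\fmax\equiv1$. Both cases contradict Lemma~\ref{lem:crossings}.

Hence an approximation within a factor $r$ decides the Hamiltonian path problem. In case (b) we have $\alpha\le r$. In case (a) we have $n\le6\nu r\le r^{1+\epsilon}$, and so $n^{1-\epsilon}\le r$.
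\end{proof}

\section{Optimal line planning for stars and trees}\label{sec:trees}

\begin{theorem}\label{thm:trees}
Let $G$ be a tree and $\dfix=0$.
\begin{enumerate}[(a)]
\item If $G$ is a star or $\fmin=\fmax$, an optimal line concept can be found in time $\cO(n^2)$.
\item If $\fmax\le b$ for an integer $b\ge1$, the optimal cost can be found in time $\cO(nb^3)$, and an optimal line concept in time $\cO(nb^3+n^2)$.
\end{enumerate}
\end{theorem}

\subparagraph{Intuition.}
Regard a line of frequency $f_\ell$ as $f_\ell$ \emph{unit lines}. Then $\sum_\ell f_\ell$ is half the number of their ends. At a vertex $v$, place a group of $F_e$ tokens for each incident edge $e$. A unit line passing through $v$ pairs two tokens from different groups, and the unpaired tokens are the ends at $v$.

The resulting pairing problem is classical. Its solution is a form of Hakimi's criterion for degree sequences of loopless multigraphs~\cite{Hak62}, and the proof below is McNaughton's wrap-around rule~\cite{McN59}.

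\begin{lemma}\label{lem:pairing}
Let $S$ tokens be divided into groups, the largest of size $M$. If only tokens from different groups may be paired, the least possible number of unpaired tokens is
\[
\eta(M,S):=\max\{2M-S,\ S\bmod2\}.
\]
\end{lemma}
\begin{proof}
Put $\Delta:=\max\{M,\lceil S/2\rceil\}$, so that $\eta(M,S)=S-2(S-\Delta)$. Every pair has a token outside a fixed largest group, so there are at most $\min\{S-M,\lfloor S/2\rfloor\}=S-\Delta$ pairs. To attain this, number the tokens $0,\dots,S-1$ group by group, and pair $i$ with $i+\Delta$ for $0\le i<S-\Delta$. The pairs are disjoint since $\Delta\ge S/2$, and they join different groups since $\Delta\ge M$.
\end{proof}

Given loads $F$, write $\eta_v(F):=\eta(\max_{e\ni v}F_e,\sum_{e\ni v}F_e)$.

\begin{lemma}\label{lem:formula}
Let $G$ be a tree and $F\in\mathbb{Z}_{\ge0}^E$. The least total frequency of a line concept with loads $F$ is $\frac12\sum_v\eta_v(F)$. A concept attaining it can be found in time $\cO(n^2)$.
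\end{lemma}
\begin{proof}
By Lemma~\ref{lem:pairing}, at least $\eta_v(F)$ unit lines end at $v$. To attain the bound, start with $F_e$ one-edge unit lines on each edge $e$, and visit the vertices in any order. When $v$ is reached, all unit lines containing $v$ still end there. Group them by their edge at $v$, pair them as in Lemma~\ref{lem:pairing}, and join each pair. Since $G$ is a tree, the results are paths. This leaves $\eta_v(F)$ ends at $v$ and changes neither the loads nor the number of ends elsewhere.

For the running time, keep a list of lines with frequencies, storing only the two end edges of each line. In the numbering of Lemma~\ref{lem:pairing}, the $k$ entries ending at $v$ occupy $k$ consecutive intervals of $[0,S)$. The pairing lays $[\Delta,S)$ over $[0,S-\Delta)$. The $k-1$ inner interval boundaries, taken modulo $\Delta$, and the point $S-\Delta$ cut $[0,\Delta)$ into at most $k+1$ pieces, and each piece gives one new entry. So the list grows by at most one entry per vertex and always has fewer than $2n$ entries. Each vertex takes time $\cO(n)$. Writing out the final paths and merging equal ones takes time $\cO(n^2)$.
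\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
By~\eqref{eq:cost} and Lemma~\ref{lem:formula}, it suffices to minimize
\begin{equation}\label{eq:loads}
\sum_{e\in E}c_eF_e+\frac{\cfix}{2}\sum_{v\in V}\eta_v(F)
\qquad\text{over integer vectors }F\text{ with }\fmin\le F\le\fmax .
\end{equation}

(a) The vector $F=\fmin$ is optimal. If $\fmin=\fmax$, it is the only choice. On a star, $\frac12\sum_v\eta_v(F)$ equals $\max\{\max_eF_e,\lceil\frac12\sum_eF_e\rceil\}$, so~\eqref{eq:loads} is nondecreasing in $F$.

(b) Root the tree, and give the root a dummy parent edge with load and cost zero. Let $v$ have parent edge $e$ and children $v_1,\dots,v_k$. Consider the terms of~\eqref{eq:loads} that belong to the vertices in the subtree of $v$ and to their parent edges. Let $g_v(x)$ be the minimum of their sum subject to $F_e=x$. Then
\[
g_v(x)=c_ex+\min_{x_1,\dots,x_k}\Big\{\sum_{i=1}^kg_{v_i}(x_i)+\frac{\cfix}{2}\,\eta\big(\max\{x,x_1,\dots,x_k\},\,x+x_1+\dots+x_k\big)\Big\},
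\]
where each load ranges between the bounds of its edge. To evaluate this, add the children one at a time. For each pair $(M,S)$ of current maximum and current sum, keep the least value of $\sum_ig_{v_i}(x_i)$. Since $M\le b$, we have $\eta(M,S)=S\bmod2$ whenever $S\ge2b$, so any such sum may be replaced by $2b+(S\bmod2)$. The table thus has $\cO(b^2)$ entries. Adding a child takes time $\cO(b^3)$, and so does reading off all values $g_v(x)$. The total is $\cO(nb^3)$, and the value at the root is the optimal cost. Tracing back the minimizers gives an optimal $F$.
\end{proof}

The bound $b$ can be removed with a theorem of Edmonds and Johnson~\cite{EJ70}; see also \cite[Chapter~36]{Sch03}. It states that $\min\{w^{\top}x: Ax=\beta,\ l\le x\le u,\ x\text{ integer}\}$ can be solved in polynomial time if $A$ is an integer matrix in which the absolute values in each column sum to at most two. Infinite bounds are allowed.

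\begin{corollary}\label{cor:poly}
On trees with $\dfix=0$ and rational costs, \LPAL{} can be solved in polynomial time for arbitrary frequency bounds given in binary.
\end{corollary}
\begin{proof}
Take integer variables $F_e\in[\fmin_e,\fmax_e]$ for each edge, $y_{\{e,e'\}}\ge0$ for each pair of distinct adjacent edges, and $z_{v,e}\ge0$ for each vertex $v$ and edge $e\ni v$. Minimize $\sum_ec_eF_e+\frac{\cfix}{2}\sum_{v,e}z_{v,e}$ subject to
\[
z_{v,e}+\sum_{e'\ni v,\ e'\ne e}y_{\{e,e'\}}-F_e=0\qquad(v\in V,\ e\ni v).
\]
The $y$-variables count pairs of tokens and the $z$-variables count unpaired tokens. By Lemma~\ref{lem:pairing}, this program solves~\eqref{eq:loads}. Each variable occurs in at most two equations, with coefficient $\pm1$, so the theorem of Edmonds and Johnson applies. Lemma~\ref{lem:formula} turns the optimal loads into lines.
\end{proof}

\section{Conclusion and outlook}

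Counting line ends accounts for the hardness of \LPAL{} on paths and stars, for its inapproximability, and for its tractability on trees with $\dfix=0$. Two questions are not settled by these arguments.
\begin{itemize}
\item What is the best polynomial-time approximation ratio for $\dfix=0$ and $\fmax\equiv\infty$?
\item Does Corollary~\ref{cor:poly} extend to graphs of bounded treewidth? Lemma~\ref{lem:formula} fails already on a cycle, where joining two lines need not give a path.
\end{itemize}

\end{document}
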